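\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bP}{\bar P}
\newcommand{\bQ}{\bar Q}

\begin{document}

\title{On Approximate Evaluation in Quantitative Argumentation:\\
A Dichotomy for All Finite Sets of Continuous Monotone Rules and All Continuous T-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{SCC-recursiveness} reduces the evaluation of a quantitative argumentation framework to its strongly connected components, but does not say how to evaluate a single component.
We determine when this can be done efficiently to a fixed accuracy.
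Consider any semantics given by finitely many continuous rules, each increasing or decreasing in each parent, in which arguments without parents may have any degree.
The task is to find degrees that satisfy all rules up to an error $\varepsilon$.
We prove that it is either solvable in quadratic time for every fixed $\varepsilon$, or PPAD-complete for every sufficiently small fixed $\varepsilon$.
The two cases are separated by a finite gadget, which we call a \emph{switch}.
One procedure solves all cases without a switch, including semantics that are not nonexpansive in any compatible metric.
We also obtain an explicit classification of \emph{fuzzy preferred semantics} under all continuous t-norms, with no bound on the number of attackers.
There the task is polynomial if negation is convex in the scale of the additive generator around $1/2$, and PPAD-complete otherwise.
\end{abstract}

\section{Introduction}

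An argumentation framework in the sense of Dung \cite{dung} is a directed graph of arguments and attacks.
Its quantitative versions give each argument an acceptability degree in $[0,1]$, constrained by the degrees of its attackers and supporters.
Fuzzy \cite{janssen,wu}, equational \cite{gabbay} and gradual \cite{amgoud,mossakowski,potyka} semantics all follow this pattern.
On an acyclic graph the degrees are found in one pass, so the difficulty lies in the cycles.

\emph{SCC-recursiveness} \cite{baroni} confines this difficulty to the strongly connected components (SCCs) of the graph.
Wang and Shen \cite{wang} established it for the fuzzy extension semantics of \cite{wu}, which use the G\"odel t-norm.
Their schema passes each component that cannot be decomposed further to a \emph{base function}, whose computation is left open.
They asked for concrete algorithms, and for a treatment of other quantitative settings.
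Both requests lead to one question: \emph{for which quantitative semantics can a strongly connected component be evaluated efficiently?}

There are sufficient conditions, based on contraction or on the convergence of an iteration \cite{amgoud,mossakowski,potyka,alfano}.
There are also hardness results for particular systems of equations \cite{rubinstein,filos,deligkas}.
We answer the question for an arbitrary finite set of continuous rules.
We assume only that each rule is monotone in each parent, and that arguments without parents may have any degree.
The rules need not be smooth, strictly monotone or symmetric, and they need not split into aggregation and influence.
Throughout, to evaluate a graph means to find one assignment of degrees that satisfies every rule up to a fixed error $\varepsilon$.

We prove two main results.
The first (Theorem \ref{thm:dichotomy}) is a dichotomy in the style of Schaefer's theorem \cite{schaefer}.
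If the rules can be composed into a \emph{switch}, evaluation is PPAD-complete for all small $\varepsilon$.
Otherwise it takes quadratic time for each $\varepsilon$.
Most of the work is in the algorithm.
Like the defended and restricted components of \cite{wang}, it bounds each degree from below and from above.
It tightens these bounds by three kinds of move, and we show that a switch can be built from any graph on which it fails.

The second result (Theorem \ref{thm:tnorm}) makes the boundary explicit for fuzzy preferred semantics under every continuous t-norm.
The G\"odel, product and \L ukasiewicz t-norms are tractable.
The Yager t-norm with parameter $\lambda$ is tractable for $\lambda\ge1$ and PPAD-complete for $0<\lambda<1$.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:switch} develops the theory of switches.
Section \ref{sec:char} gives the algorithm and the dichotomy.
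Section \ref{sec:tnorm} classifies the t-norms.
Examples follow in Section \ref{sec:examples}, and earlier work is discussed in Section \ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

The words \emph{increasing} and \emph{decreasing} are used in the weak sense.
Unless stated otherwise, an \emph{interval} is a closed subinterval of $[0,1]$.
It is \emph{degenerate} if it is a point.
Interiors are taken in $\mathbb{R}$.

\subsection{Fuzzy Argumentation Frameworks}

A \emph{t-norm} $*$ is an associative, commutative and increasing operation on $[0,1]$ with unit $1$.
We consider only continuous t-norms, and we write $\varphi_r(x)=1-x*r$.

\begin{defn}
A \emph{fuzzy argumentation framework} (FAF) over a finite set $Args$ consists of functions $\mathcal{A}:Args\to[0,1]$ and $\mathcal{R}:Args\times Args\to[0,1]$.
A fuzzy set $E:Args\to[0,1]$ weakens an argument $B$ to the degree
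\[
W(E)(B)=\min\Big\{\mathcal{A}(B),\ \min_{A\in Args}\varphi_{\mathcal{R}(A,B)}(E(A))\Big\}.
\]
The set $E$ is \emph{conflict-free} if $E\le W(E)$, and \emph{admissible} if also $E\le W(W(E))$.
A \emph{preferred fuzzy extension} is a maximal admissible set.
\end{defn}

For $*=\min$ these are the notions of \cite{wu,wang}, and $W\circ W$ is the characteristic function.
In that case the next proposition is the coincidence of preferred and stable extensions proved in \cite{wu}.

\begin{prop}\label{prop:preferred}
A fuzzy set $E$ is a preferred fuzzy extension iff $E=W(E)$.
\end{prop}

\begin{proof}
The map $W$ is continuous and decreasing, and its fixed points are admissible.
If $E$ is admissible, then $W$ maps the box $\{X\mid E\le X\le W(E)\}$ into itself.
By Brouwer's theorem there is a fixed point above $E$, so a maximal $E$ is a fixed point.
Conversely, if $E=W(E)$ and $E'\ge E$ is admissible, then $E'\le W(E')\le W(E)=E$.
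\end{proof}

\subsection{Local Semantics}

\begin{defn}
A \emph{gate} is a continuous function $g:[0,1]^k\to[0,1]$, $k\ge0$, each of whose $k$ \emph{slots} is \emph{supporting} ($g$ is increasing in it) or \emph{attacking} ($g$ is decreasing in it).
A \emph{local semantics} is a set $\Gamma$ of gates that contains all constants and has a common modulus of continuity in the maximum norm.

We call $\Gamma$ \emph{finitely presented} if it consists of the gates $f(w;\cdot)$, where $f$ ranges over finitely many jointly continuous \emph{rules} and $w$ over all tuples of \emph{weights} in $[0,1]$ of the length that $f$ requires.
One of the rules must be $f(w)=w$, which has no slots.
\end{defn}

A finite set of rules always has a common modulus of continuity, by compactness.

\begin{defn}
A \emph{network} over $\Gamma$ is a finite set of arguments, where each argument $v$ has a gate $g_v\in\Gamma$ and a parent $v_i$ for each slot $i$.
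An \emph{$\varepsilon$-solution} assigns degrees $x_v\in[0,1]$ such that
\[
|x_v-g_v(x_{v_1},\dots,x_{v_k})|\le\varepsilon\quad\text{for all }v.
\]
The problem $\Eval(\Gamma,\varepsilon)$ is to find a rational $\varepsilon$-solution of a given network with rational weights.\footnote{A parent may occupy several slots. Forbidding this does not affect Theorem \ref{thm:dichotomy}: make one copy of every argument for each slot number, and let slot $i$ read copy $i$. In an $\varepsilon$-solution the copies differ by at most $2\varepsilon$.}
\end{defn}

The equations of every continuous monotone modular semantics \cite{mossakowski,potyka}, on graphs of bounded in-degree, give a finitely presented local semantics.
A continuous t-norm gives the local semantics $\Gamma_*$ with gates
\[
\min\{w,\varphi_{r_1}(x_1),\dots,\varphi_{r_k}(x_k)\},\qquad k\ge0.
\]
By Proposition \ref{prop:preferred}, the exact solutions of an FAF, read as a network over $\Gamma_*$, are its preferred fuzzy extensions.

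All complexity statements concern a finitely presented $\Gamma$ or some $\Gamma_*$, together with a fixed $\varepsilon>0$.
They need no computability assumption on the rules.
Indeed, we can round the weights to a fixed finite grid so that each gate changes by at most $\varepsilon/2$.
Only finitely many gates then remain, or for $\Gamma_*$, minima of finitely many functions.
Hence a finite table answers all comparisons between their values on a fixed grid and finitely many fixed thresholds.
Running times are counted after this rounding.

\subsection{The Class PPAD}

PPAD \cite{papadimitriou} is the class of search problems for which finding a Nash equilibrium of a two-player game is complete \cite{chen}.
It contains the problem of finding a point that is moved by at most a given distance under a polynomial-time computable self-map of the cube with a given Lipschitz constant \cite{etessami}.
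Therefore it contains $\Eval(\Gamma,\varepsilon)$: round the weights, and replace the finitely many remaining functions by close Bernstein polynomials with rational coefficients.

An instance of \textsc{Pure-Circuit} is a circuit, possibly cyclic, in which every node is the output of exactly one gate and every gate involves three distinct nodes.
A solution gives each node a value in $\{0,1,\bot\}$ subject to the following conditions.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem 2.1]{deligkas}.

\section{Switches}\label{sec:switch}

\subsection{Gadget Notations}

Fix a local semantics $\Gamma$.

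\begin{defn}
A \emph{gadget} is a function that is composed from variables and gates of $\Gamma$, constants included, and is increasing or decreasing in each variable.
An interval $I$ \emph{covers} an interval $J$ if $J\subseteq h(I)$ for some unary gadget $h$.
It \emph{drives} $J$ if $J$ lies in the interior of $h(I)$ for some unary gadget $h$.
\end{defn}

Both relations are transitive, and driving implies covering.
If $I$ covers $J$ and $J$ drives $L$, then $I$ drives $L$.

\begin{defn}\label{def:switch}
A \emph{bit} is an interval $K=[p,q]$ with $p<q$ such that
\begin{itemize}
\item some decreasing gadget $\nu$ satisfies $\nu(p)>q$ and $\nu(q)<p$, and
\item for some $c\in(p,q)$, both $[p,c]$ and $[c,q]$ drive $K$.
\end{itemize}
A \emph{switch} is a bit $[p,q]$ together with an increasing binary gadget $m$ such that
\[
m(q,q)>q,\qquad m(p,1)<p,\qquad m(1,p)<p.
\]
\end{defn}

Whenever an interval drives a bit, or is covered by a bit, we may choose the witnessing gadget to be increasing or decreasing as we please.
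This follows by composing with $\nu$.

\begin{prop}\label{prop:hard}
Let $\Gamma$ be finitely presented or of the form $\Gamma_*$.
If $\Gamma$ has a switch, then $\Eval(\Gamma,\varepsilon)$ is PPAD-complete for all sufficiently small $\varepsilon>0$.
\end{prop}

\begin{proof}
Read a degree as $0$ if it is at most $p$, as $1$ if it is at least $q$, and as $\bot$ otherwise.
Then $m(\nu(x),\nu(y))$ satisfies the conditions of NOR.
Take increasing gadgets $h_1,h_2$ with $h_1(p),h_2(c)<p$ and $h_1(c),h_2(q)>q$.
They satisfy the conditions of PURIFY: both preserve $0$ and $1$, $h_1(x)$ reads as $1$ for $x\ge c$, and $h_2(x)$ reads as $0$ for $x\le c$.

In a \textsc{Pure-Circuit} instance, make each node the root of a tree of arguments that computes the corresponding gadget from the input nodes.
All the required output inequalities hold with a fixed positive margin.
Only three fixed trees are used, and their gates are uniformly continuous.
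So the inequalities survive the passage to nearby rational weights, and an error $\varepsilon$ at every argument, once $\varepsilon$ is small.
Every $\varepsilon$-solution then reads as a solution of the instance.
\end{proof}

\subsection{Basic Theory}

We now show that the absence of a switch severely limits how two signals can interact.
The obstacle is that $\Gamma$ may be unable to truncate a degree.
A gadget that acts as a conjunction on moderate inputs may therefore fail on extreme ones.

For a bit $K=[p,q]$, let $\HH$ be the set of increasing unary gadgets $h$ with $h(p)<p$ and $h(q)>q$.
It contains $\nu\circ\nu$ and is closed under composition.
Put
\[
P=\inf_{h\in\HH}h(p),\quad Q=\sup_{h\in\HH}h(q),\quad
\bP=\sup_{h\in\HH}h(0),\quad \bQ=\inf_{h\in\HH}h(1).
\]
Then $P<p<q<Q$.
By continuity, every $h\in\HH$ satisfies
\begin{equation}\label{eq:h}
h(P)\ge P,\quad h(Q)\le Q,\quad h(\bP)\le\bP,\quad h(\bQ)\ge\bQ.
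\end{equation}
For $h\in\HH$ the gadget $h'=\nu h\nu$ is in $\HH$, and we have $\nu h(q)\ge h'(p)$, $\nu h(p)\le h'(q)$, $\nu h(1)\le h'(0)$ and $\nu h(0)\ge h'(1)$.
Taking limits gives
\begin{equation}\label{eq:nu}
\nu(Q)\ge P,\quad \nu(P)\le Q,\quad \nu(\bQ)\le\bP,\quad \nu(\bP)\ge\bQ.
\end{equation}

The first lemma says that a conjunction need only work for inputs up to $Q$.
The resulting switch may use a different bit.

\begin{lem}\label{lem:range}
Let $[p,q]$ be a bit.
If an increasing binary gadget $m$ satisfies $m(q,q)>q$, $m(p,Q)<p$ and $m(Q,p)<p$, then $\Gamma$ has a switch.
\end{lem}

\begin{proof}
If $\bQ\le Q$, then $m(h(x),h(y))$ gives a switch for any $h\in\HH$ with $h(1)$ close enough to $\bQ$.
So assume $Q<\bQ$.
Then $\nu(P)<\nu(\bP)$ by \eqref{eq:nu}, and hence $\bP<P$.
For $c\in[q,Q]$, both $m(\cdot,c)$ and $m(c,\cdot)$ are in $\HH$.
By \eqref{eq:h},
\begin{equation}\label{eq:m}
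m(\bP,Q),\ m(Q,\bP)\le\bP,\qquad m(\bQ,q),\ m(q,\bQ)\ge\bQ.
\end{equation}
Put $O=[\bP,\bQ]$, $O^-=[\bP,P]$ and $O^+=[Q,\bQ]$.
By \eqref{eq:nu}, $\nu(O^\pm)\supseteq O^\mp$ and $\nu(O)\supseteq O$.

\emph{Step 1: both $O^+$ and $O^-$ cover $O$.}
We claim that $m(P,\bQ)\ge Q$.
Otherwise $m(h(p),\bQ)<Q$ for some $h\in\HH$.
The gadget $x\mapsto m(x,m(h(x),\bQ))$ is then below $p$ at $p$, and at least $\bQ$ at $q$ by \eqref{eq:m}.
This contradicts the definition of $Q$.

Consequently $M(x,y)=m(m(x,y),y)$ satisfies $M(\bP,Q)\le\bP$ and $M(P,\bQ)\ge\bQ$.
If $M(\bP,\bQ)\ge P$, let $\rho(x)=M(\bP,x)$.
Otherwise the image of $O^-$ under $M(\cdot,\bQ)$ contains $O^+$, and we let $\rho(x)=\nu(M(\nu(x),\bQ))$.
In both cases $\rho$ is increasing, $\rho(Q)\le\bP$ and $\rho(\bQ)\ge P$.
Thus $O^+$ covers $O$ through $x\mapsto M(\rho(x),x)$.
Since $O^-$ covers $O^+$, it covers $O$ too.

\emph{Step 2: a new bit.}
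An interval that covers $O$ has disjoint subintervals covering $O^-$ and $O^+$, and each of these covers $O$.
So $O$ contains four disjoint intervals that cover $O$.
Let $K'=[p',q']$ be the smallest interval containing the middle two.
It lies in the interior of $O$, so every interval that covers $O$ drives $K'$.
Since $\nu(O)\supseteq O$, the gadget may be chosen increasing or decreasing.
Splitting $K'$ between the two middle intervals shows that $K'$ is a bit; let $\nu'$ be its decreasing gadget.
We also obtain increasing gadgets $f$ and $d$ with
\[
f(p')\le\bP,\quad f(q')\ge\bQ,\qquad d(\bP)<p',\quad d(P)>q'.
\]

\emph{Step 3: a conjunction for $K'$.}
Suppose first that $m(\bP,\bQ)<Q$; the case $m(\bQ,\bP)<Q$ is symmetric.
By \eqref{eq:m} there is $c\in(\bP,q)$ with $m(c,\bQ)=Q$.
For $h\in\HH$ let $f_h(x)=m(c,h(f(x)))$.
Then $f_h(p')\le\bP$, $f_h(q')\ge Q$ and $f_h(1)\le m(c,h(1))$.
The last bound tends to $Q$ as $h(1)\to\bQ$.
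Let $m'(x,y)=d(m(f_h(x),f_h(y)))$.
We have $m'(q',q')\ge d(P)>q'$.
By \eqref{eq:m} and continuity, $m'(p',1)$ and $m'(1,p')$ are below $p'$ when $h(1)$ is close to $\bQ$.
This is a switch.

In the remaining case, $m(\bP,\bQ)$ and $m(\bQ,\bP)$ are both at least $Q$.
Let $m'(x,y)=d(m(hf(x),hf(y)))$, where $h\in\HH$ has $h(0)$ close to $\bP$.
Then $m'(p',p')<p'$, while $m'(q',0)$ and $m'(0,q')$ exceed $q'$.
So $\nu'(m'(\nu'(x),\nu'(y)))$ gives a switch.
\end{proof}

\begin{defn}
A \emph{cut} is a set $H=[\theta,1]$ with $0<\theta\le1$, or $H=[0,\theta]$ with $0\le\theta<1$.
It \emph{splits} an interval that meets both $H$ and its complement.
It is \emph{visible} to a bit $K$ if every interval that it splits drives $K$.
\end{defn}

\begin{lem}\label{lem:one}
Suppose that $\Gamma$ has no switch.
Let $K$ be a bit, $H$ a cut visible to $K$, and $X,Z$ intervals covered by $K$.
Then for every binary gadget $G$, the condition $G(x,z)\in H$ depends on at most one variable on $X\times Z$.
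\end{lem}

\begin{proof}
Let $K=[p,q]$.
We first construct two reference values.
Given $\delta>0$, take $h_1\in\HH$ with $h_1(q)>Q-\delta$.
Then take $h_2\in\HH$ with $h_2(p)$ so close to $P$ that $h_1h_2(p)-h_1(P)<\delta$.
By \eqref{eq:h}, $h_1h_2$ varies by less than $\delta$ on $[P,p]$ and on $[q,Q]$.
By compactness, some sequence $\sigma_j\in\HH$ converges to a constant $s\le p$ on $[P,p]$ and to a constant $t\ge q$ on $[q,Q]$.
These values have the following property.

\begin{itemize}
\item[$(\dagger)$] There is no increasing binary gadget $m_0$ such that $m_0(s,s)<p$, $m_0(t,t)>q$, and the values $m_0(s,t),m_0(t,s)$ are both below $p$ or both above $q$.
\end{itemize}

Indeed, let $m_1(x,y)=m_0(\sigma_j(x),\sigma_j(y))$ with $j$ large.
In the first case $m_1$ satisfies the hypothesis of Lemma \ref{lem:range}.
In the second case $\nu(m_1(\nu(x),\nu(y)))$ does, because $\nu(Q)\ge P$.

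Now suppose that the condition depends on both variables.
Substituting covering gadgets of suitable directions, we may assume that $X=Z=K$, and that $G$ is increasing if $H=[\theta,1]$ and decreasing if $H=[0,\theta]$.
Since $H$ is visible, every finite set of points outside $H$ has a \emph{detector}.
By this we mean a unary gadget $d$ that is below $p$ on these points and above $q$ on $H$, with $d\circ G$ increasing.

The condition fails at $(s,s)$ and holds at $(t,t)$.
Applying $(\dagger)$ to $d\circ G$ shows that it holds at exactly one of $(s,t)$ and $(t,s)$.
By symmetry, say that it holds at $(t,s)$.
As it depends on the second variable, there is $c\in K$ such that it fails at $(c,s)$ and holds at $(c,t)$.
Then $s<c<t$.
Since $H$ is closed, we can choose $s'\in(s,c)$ such that the condition fails at $(s',t)$.

Let $d$ be a detector for $G(s,t)$ and $G(c,s)$, and choose $j$ with $\sigma_j(p)<s'$ and $\sigma_j(q)>c$.
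The function $x\mapsto\sigma_j(d(G(x,t)))$ is below $c$ at $x=s$ and above $c$ at $x=c$.
So it equals $c$ at some $c'\in(s,c)$.
The increasing gadget $f(z)=\sigma_j(d(G(c',z)))$ has $f(t)=c$ and $f(s)<s'$.
Therefore, on $\{s,t\}^2$, the condition $G(f(x),z)\in H$ holds only at $(t,t)$.
Composing with a detector contradicts $(\dagger)$.
\end{proof}

\section{Characterization of Tractable Semantics}\label{sec:char}

\subsection{The Refinement Procedure}

Fix a network over $\Gamma$ with $n$ arguments, and fix $\varepsilon>0$.
Choose $\eta\le\varepsilon/2$, the reciprocal of an integer, such that changing each input of a gate by at most $\eta$ changes its value by at most $\varepsilon/2$.
The \emph{grid} consists of the multiples of $\eta$ in $[0,1]$.

Each argument $v$ has a lower \emph{end} $v^-$ and an upper end $v^+$.
A \emph{bound vector} $y$ assigns a number $y_e\in[0,1]$ to every end $e$.
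We do not require $y_{v^-}\le y_{v^+}$.
Let $\preceq_e$ be $\le$ for lower ends and $\ge$ for upper ends, so that greater means tighter.
Bound vectors are ordered by the product $\preceq$ of these orders.

Define $F(y)_{v^-}$ by evaluating $g_v$ at the lower bounds of the parents in supporting slots and at their upper bounds in attacking slots.
Define $F(y)_{v^+}$ by the opposite choice.
The map $F$ is continuous and $\preceq$-increasing.

\begin{defn}
A \emph{state} is a bound vector $o$ on the grid that gives each argument $v$ an interval $I_v=[l_v,u_v]$, where $l_v=o_{v^-}\le o_{v^+}=u_v$.
A \emph{refinement} of $o$ is a bound vector $y$ with $y_{v^-},y_{v^+}\in I_v$ for all $v$.
It \emph{moves} the end $e$ if $y_e\ne o_e$.
It is
\begin{itemize}
\item \emph{crossed} at $v$ if $y_{v^-}>y_{v^+}$, and \emph{uncrossed} if there is no such $v$;
\item \emph{uniform} if arguments with equal intervals in $o$ have equal bounds in $y$;
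\item \emph{self-defending} if $y_e\preceq_e F(y)_e$ for every moved end $e$.
\end{itemize}
\end{defn}

The \emph{box} of $v$ is the product $I_{v_1}\times\dots\times I_{v_k}$.
The range of $g_v$ on it is $[F(o)_{v^-},F(o)_{v^+}]$.

For a set $S$ of slots, let $g_v[S]$ be the value at the corner of the box where the slots in $S$ are most favourable to $v$ and the others are least favourable.
Slot $i$ is \emph{dominant} if $g_v[\{i\}]>g_v[\{j\mid j\ne i\}]$.
This implies $g_v[\{i\}]>g_v[\{j\}]$ for all $j\ne i$, so at most one slot is dominant.
We write $\pi(v)$ for the parent in that slot.
In the \emph{dominance graph}, with edges $\pi(v)\to v$, every SCC that contains an edge is a simple cycle.

A \emph{move} replaces $o$ by an uncrossed refinement $y\ne o$ on the grid.
Every moved end must be \emph{justified}: its new bound is at most $\varepsilon$ tighter than a test value.
There are three kinds of move.
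\begin{enumerate}
\item In a \emph{single move}, one end $e$ moves by $\eta$. The test value is $F(o)_e$.
\item In a \emph{uniform move}, $y$ is uniform. The test values are those of $F(y)$.
\item In a \emph{cycle move}, all moved ends lie on one cycle of the dominance graph. The test values are computed as for $F$, using $y$ in the dominant slot and $o$ in all other slots.
\end{enumerate}
The \emph{refinement procedure} starts with $I_v=[0,1]$ for all $v$, and makes moves in any order until none is available.

Since $F$ is increasing, every move preserves the invariant
\[
F(o)_{v^-}\ge l_v-\varepsilon\quad\text{and}\quad F(o)_{v^+}\le u_v+\varepsilon\qquad\text{for all }v.
\]
There are at most $n/\eta$ moves.
If all intervals become degenerate, they form an $\varepsilon$-solution.

Call a state \emph{stuck} if some interval is nondegenerate and no single move is available.
In a stuck state, every $v$ with $l_v<u_v$ satisfies
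\begin{equation}\label{eq:stuck}
F(o)_{v^-}<l_v-\varepsilon/2\quad\text{and}\quad F(o)_{v^+}>u_v+\varepsilon/2.
\end{equation}
In the next two subsections we fix a stuck state $o$ and look for another move.

\subsection{Atoms}

By \eqref{eq:stuck} and the choice of $\eta$, a self-defending refinement $y\ne o$ moves some end by more than $\eta$.
This has two consequences.

First, if $y$ is uncrossed, then rounding its intervals outwards to the grid gives a refinement other than $o$, and changes each test value by at most $\varepsilon/2$.
So an uncrossed uniform self-defending refinement $y\neq o$ yields a uniform move.
In the same way we obtain a cycle move from any uncrossed refinement $y\ne o$, not necessarily on the grid, that passes the tests of a cycle move with error $0$.

Second, the uniform self-defending refinements other than $o$ form a compact set.
Each of them therefore lies above a $\preceq$-minimal one.

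\begin{defn}
An \emph{atom} is a $\preceq$-minimal uniform self-defending refinement other than $o$.
\end{defn}

An uncrossed atom yields a move.
The following lemma shows that a crossed atom yields a bit.

\begin{lem}\label{lem:atom}
Let $y$ be an atom with $a=y_{v^+}<y_{v^-}=b$.
For every $p\in(a,b)$, the interval $K=[p,b]$ is a bit.
It covers $[l_v,b]$ and $[a,u_v]$, and the cut $[b,1]$ is visible to it.
\end{lem}

\begin{proof}
Write $e\approx e'$ if $e$ and $e'$ are ends on the same side of arguments with equal intervals.
Fix $x_0\in[0,b)$.
Let $z^0_e=\max\{x_0,l_v\}$ for $e\approx v^-$, and let $z^0_e=y_e$ otherwise.
Define
\[
z^{k+1}_e=\max\Big\{o_e,\ \min\big\{z^k_e,\ \min_{e'\approx e}F(z^k)_{e'}\big\}\Big\},
\]
where the maximum and the minima refer to $\preceq_e$.
This sequence is $\preceq$-decreasing.
Its limit is a uniform self-defending refinement strictly below $y$, so the limit is $o$.

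We claim that for all $k$ and $e$ there is a unary gadget $h^k_e$, increasing as a map from $\le$ to $\preceq_e$, with
\[
h^k_e(b)\succeq_e y_e\quad\text{and}\quad h^k_e(x_0)\preceq_e z^k_e.
\]
For $k=0$, use the identity if $e\approx v^-$ and the constant $y_e$ otherwise.
For an end that $y$ does not move, keep this constant for all $k$.
For a moved end $e'$, substitute the gadgets of stage $k$ into the expression for $F(\cdot)_{e'}$.
The resulting gadget $\hat h^k_{e'}$ has the required direction, and
\[
\hat h^k_{e'}(b)\succeq_{e'}F(y)_{e'}\succeq_{e'}y_{e'},\qquad \hat h^k_{e'}(x_0)\preceq_{e'}F(z^k)_{e'}.
\]
If $e$ is moved, then so is every $e'\approx e$, and $y_{e'}=y_e$.
Let $h^{k+1}_e$ be $h^k_e$ or $\hat h^k_{e'}$, according to the term that attains the minimum in $z^{k+1}_e$.
This proves the claim.

Since $F(z^k)\to F(o)$, we can apply \eqref{eq:stuck} to $\hat h^k_{v^-}$ and $\hat h^k_{v^+}$ for large $k$.
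Thus for every $x_0<b$ there are an increasing gadget $h$ and a decreasing gadget $h'$ with
\[
h(x_0)<l_v,\quad h(b)\ge b,\qquad h'(x_0)>u_v,\quad h'(b)\le a.
\]
As $a<p<b\le u_v$, every interval split by $[b,1]$ drives $K$ through a decreasing gadget.
This applies to $K$ itself and to $[c,b]$ for every $c<b$.
Now take $x_0=p$.
Then $h$ and $h'$ show that $K$ covers $[l_v,b]$ and $[a,u_v]$.
By continuity $h'(c)<p$ for some $c\in(p,b)$, so $[p,c]$ also drives $K$.
Hence $K$ is a bit.
\end{proof}

\begin{lem}\label{lem:connect}
Suppose that every atom is crossed.
Then there is a finite nonempty set $\KK$ of bits, each obtained from Lemma \ref{lem:atom}, such that every nondegenerate $I_v$ is a finite union of intervals covered by members of $\KK$.
\end{lem}

\begin{proof}
We build $\KK$ in stages, starting from the empty set.
Write $x\sim x'$ if $x=x'$, or if the interval between them is a finite union of intervals covered by members of $\KK$.
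This is an equivalence relation with convex classes.
Unary gadgets preserve it.
Hence so do gates, as we see by changing one slot at a time.

Define a uniform refinement $y$ by
\[
y_{v^-}=\inf\{x\in I_v\mid x\sim u_v\},\qquad y_{v^+}=\sup\{x\in I_v\mid x\sim l_v\}.
\]
We show that it is self-defending.
Suppose that $v^-$ is moved; upper ends are symmetric.
The input of $g_v$ that defines $F(y)_{v^-}$ is a limit of inputs $z^j$ that are equivalent, slot by slot, to the input that defines $F(o)_{v^+}$.
So $g_v(z^j)\sim F(o)_{v^+}>u_v$.
By convexity, the point of $I_v$ nearest to $g_v(z^j)$ is equivalent to $u_v$, and is therefore at least $y_{v^-}$.
Since $y_{v^-}>l_v$, this gives $g_v(z^j)\ge y_{v^-}$.
In the limit, $F(y)_{v^-}\ge y_{v^-}$.

If $y=o$, then the midpoint of each $I_v$ is equivalent to both endpoints, and we are done.
In this case $\KK\ne\varnothing$, because some $I_v$ is nondegenerate.
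Otherwise there is an atom below $y$, and it is crossed at some $v$.
Then $y$ moves $v^-$, so $l_v\not\sim u_v$.
After we add a bit from Lemma \ref{lem:atom} to $\KK$, we have $l_v\sim u_v$.
The construction therefore ends after at most $n$ stages.
\end{proof}

\subsection{Cycles of Dominant Parents}

\begin{lem}\label{lem:cycle}
If $\Gamma$ has no switch and every atom is crossed, then a cycle move is available.
\end{lem}

\begin{proof}
Take $\KK$ from Lemma \ref{lem:connect}.
Write each nondegenerate $I_v$ as a finite union of intervals covered by members of $\KK$, and call these intervals \emph{pieces}.
Driving is transitive, so we can choose $K\in\KK$ that drives every member of $\KK$ by which it is driven.
Let $D$ be the set of arguments $v$ such that $I_v$ is split by a cut visible to $K$.
By Lemma \ref{lem:atom}, $D\ne\varnothing$.

\emph{Step 1: one slot decides each visible cut.}
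Let $v\in D$, and let $H$ be a visible cut that splits $I_v$.
Consider the condition $g_v(z)\in H$ on the box of $v$.
By \eqref{eq:stuck} it is not constant.

Suppose that the condition varies on a piece in one slot while the other slots are fixed.
Then that piece drives $K$, and so does the member of $\KK$ that covers it.
By the choice of $K$, the piece is covered by $K$.

Any two points of the box are joined by finitely many steps, each changing one slot within one piece.
So the condition varies on some piece $X$ in some slot $i$, for some values of the other slots.
Now change another slot within a piece $Z$.
If this altered the restriction of the condition to $X$, then $X$ and $Z$ would both be covered by $K$, and the condition would depend on both variables on $X\times Z$.
Lemma \ref{lem:one} excludes this.
Hence the restriction to $X$ is the same for all values of the other slots in the box.
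It is nonconstant and monotone, so it determines the restriction to all of $I_{v_i}$.

Thus the condition depends on slot $i$ alone.
In particular, slot $i$ is dominant.
Fix the other slots anywhere in the box, and let $H'$ be the preimage of $H$ under the resulting unary gadget.
Then $H'$ is a visible cut that splits $I_{\pi(v)}$, and
\begin{equation}\label{eq:pull}
g_v(z)\in H\iff z_i\in H'\qquad\text{for all }z\text{ in the box of }v.
\end{equation}
So $\pi$ maps $D$ into $D$, and $D$ contains a cycle $C$ of the dominance graph.

\emph{Step 2: refining the cycle.}
For $v\in C$, let $\bar g_v(z)$ be the point of $I_v$ nearest to $g_v(z)$.
These two values lie on the same side of every cut that splits $I_v$.
Fix all non-dominant slots anywhere in their intervals.
The composition of the maps $\bar g_v$ around $C$ is a continuous self-map of an interval, so it has a fixed point.
This gives points $x^*_v\in I_v$ such that $\bar g_v$ sends $x^*_{\pi(v)}$ to $x^*_v$.

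Let $J_v$ be the set of points of $I_v$ that lie on the same side as $x^*_v$ of every visible cut.
It is convex and nonempty, and $J_v\ne I_v$ because $v\in D$.
By \eqref{eq:pull}, we have $\bar g_v(z)\in J_v$ for every $z$ in the box whose dominant entry lies in $J_{\pi(v)}$.
Hence replacing $I_v$ by the closure of $J_v$, for all $v\in C$, passes the tests of a cycle move with error $0$.

It remains to see that this refinement differs from $o$.
Suppose that $J_{\pi(v)}$ were dense in $I_{\pi(v)}$.
By \eqref{eq:stuck}, $\bar g_v$ would then take both values $l_v$ and $u_v$ at inputs with dominant entry in $J_{\pi(v)}$.
This would give $J_v=I_v$, a contradiction.
\end{proof}

\subsection{The Dichotomy}

\begin{thm}\label{thm:procedure}
Let $\Gamma$ be a local semantics without a switch.
For every network over $\Gamma$ and every $\varepsilon>0$, the refinement procedure ends with an $\varepsilon$-solution.
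\end{thm}

\begin{proof}
Suppose that some interval is nondegenerate.
If no single move is available, the state is stuck.
If it has an uncrossed atom, a uniform move is available.
Otherwise Lemma \ref{lem:cycle} gives a cycle move.
So the procedure stops only when all intervals are degenerate.
\end{proof}

\begin{thm}\label{thm:dichotomy}
Let $\Gamma$ be a finitely presented local semantics.
\begin{itemize}
\item If $\Gamma$ has no switch, then for every fixed $\varepsilon>0$, $\Eval(\Gamma,\varepsilon)$ is solvable in time $O(n^2)$ on networks with $n$ arguments.
\item If $\Gamma$ has a switch, then for every sufficiently small fixed $\varepsilon>0$, $\Eval(\Gamma,\varepsilon)$ is PPAD-complete.
\end{itemize}
\end{thm}

\begin{proof}
The second part is Proposition \ref{prop:hard}.
For the first, round the weights and run the refinement procedure with error $\varepsilon/2$.
It succeeds by Theorem \ref{thm:procedure}, and it makes $O(n)$ moves.

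Each move can be found in time $O(n)$.
There are at most $2n$ single moves to test.
The number of grid intervals is constant, so there are only constantly many uniform refinements on the grid, and each is tested in time $O(n)$.
Finally, the cycles of the dominance graph are disjoint.
On a cycle, each test involves the new intervals of two consecutive arguments only.
So we try every new interval for one argument and use dynamic programming around the cycle, recording whether some end has moved.
\end{proof}

An $\varepsilon$-solution can be assembled one SCC at a time, with parents in earlier components replaced by constants.
In the second case of the theorem, the hardness therefore lies in the base function.
A polynomial-time method for one SCC with constant outside parents would solve all of PPAD in polynomial time.

\section{Classification of Fuzzy Preferred Semantics}\label{sec:tnorm}

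We use the structure theorem for continuous t-norms \cite{klement}.
An element $e$ is \emph{idempotent} if $e*e=e$.
For such an $e$, we have $x*y=x$ whenever $x\le e\le y$.
Let $\alpha$ be the greatest idempotent that is at most $1/2$, and $\beta$ the least idempotent that is at least $1/2$.
If $\alpha<\beta$, there is a continuous strictly decreasing \emph{additive generator} $\tau:[\alpha,\beta]\to[0,\infty]$ with $\tau(\beta)=0$ and
\[
x*y=\tau^{-1}\big(\min\{\tau(\alpha),\tau(x)+\tau(y)\}\big)\qquad\text{for }x,y\in[\alpha,\beta].
\]
It is unique up to a positive factor.

\begin{defn}
Let $\gamma=\max\{\alpha,1-\beta\}$.
If $1/2$ is not idempotent, let $S$ be the open real interval $\tau((\gamma,1-\gamma))$, and define $N:S\to S$ by
\[
N(\xi)=\tau\big(1-\tau^{-1}(\xi)\big).
\]
The t-norm is \emph{centrally convex} if $1/2$ is idempotent or $N$ is convex.
\end{defn}

Thus $N$ is the negation $1-x$ written in the scale of the generator.
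It is a continuous, strictly decreasing involution.
A \emph{word} is a composition of maps $\varphi_r$.
It is increasing if its length is even and decreasing if its length is odd.

\begin{lem}\label{lem:nonconvex}
If $*$ is not centrally convex, then $\Gamma_*$ has a switch.
\end{lem}

\begin{proof}
We work in the coordinate $\xi=\tau(x)$.
For $d\ge0$, the map $\xi\mapsto N(\xi+d)$ agrees with $\varphi_{\tau^{-1}(d)}$ wherever $\xi,\xi+d\in S$.

Since $N$ is continuous and not convex, it is not midpoint convex.
So there are $d>0$ and $\xi_1<\xi_2$ with $\xi_1,\xi_2+d\in S$ such that $\Delta(\xi)=N(\xi)-N(\xi+d)$ satisfies $\Delta(\xi_1)<\Delta(\xi_2)$.
Let $\xi_0<\xi_2$ be the last minimizer of $\Delta$ on $[\xi_1,\xi_2]$.
On $[\xi_0,\xi_2]$ consider
\[
h(\xi)=N\big(N(\xi+d)+\Delta(\xi_0)\big)=N\big(N(\xi)-\Delta(\xi)+\Delta(\xi_0)\big).
\]
The inner value lies between $N(\xi+d)$ and $N(\xi)$, so $h$ is given by a word of length two.
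It fixes $\xi_0$, and $h(\xi)>\xi$ on $(\xi_0,\xi_2]$.
Hence the image of any neighbourhood of $\xi_0$ under some power of this word contains $[\xi_0,\xi_2]$.

One step $\xi\mapsto N(\xi+d')$ with $d'\ge0$ can take $\xi$ to any point of $S$ that is at most $N(\xi)$.
So two steps take $\xi$ to $\xi_0$ by way of $\min\{N(\xi),N(\xi_0)\}$.
Three steps do so as well, if we apply $N$ first.
Each step is a homeomorphism near the point in question.

It follows that every nondegenerate interval inside $(\gamma,1-\gamma)$ covers $\tau^{-1}([\xi_0,\xi_2])$ through words of both parities.
Any nondegenerate $[p,q]$ in the interior of $\tau^{-1}([\xi_0,\xi_2])$ is therefore a bit.
Take an even word $\varphi_r\circ h'$ through which this bit drives itself.
Then $m(x,y)=\min\{\varphi_r(h'(x)),\varphi_r(h'(y))\}$ completes a switch.
\end{proof}

\begin{lem}\label{lem:convex}
If $*$ is centrally convex, then no stuck state over $\Gamma_*$ has a crossed atom.
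\end{lem}

\begin{proof}
\emph{Step 1: reduction to words.}
Let $h$ be composed from gates of $\Gamma_*$ and one variable, and let $h(x)<h(x')$.
We claim that some word $\omega$ has $\omega(x)\le h(x)$ and $\omega(x')\ge h(x')$.
For a variable, take the empty word.
Otherwise $h=\min\{w,\varphi_{r_1}h_1,\dots,\varphi_{r_k}h_k\}$.
Since $h(x)<w$, some $i$ has $\varphi_{r_i}h_i(x)=h(x)$, and also $\varphi_{r_i}h_i(x')\ge h(x')$.
Then $h_i(x')<h_i(x)$, and the claim follows by induction.

\emph{Step 2: regions.}
Divide $[0,1]$ into the regions
\[
\begin{gathered}
U^-=[0,1-\beta],\qquad V^-=[1-\beta,\gamma],\qquad Z=[\gamma,1-\gamma],\\
V^+=[1-\gamma,\beta],\qquad U^+=[\beta,1],
\end{gathered}
\]
and discard the degenerate ones.
The regions $V^\pm$ remain only if $\gamma=\alpha>1-\beta$.
Draw an arrow $X\to Y$ if $\varphi_r(X)\cap Y$ has positive length for some $r$.
We always have $\varphi_r(x)\ge1-x$.
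On $[e,1]$, for an idempotent $e$, the map $\varphi_r$ is constant if $r\le e$ and at most $1-e$ if $r\ge e$.
So the only possible arrows are
\[
U^-\to U^+,\quad U^+\to U^-,\quad V^-\to V^+,U^+,\quad V^+\to V^-,Z,\quad Z\to Z,U^+,
\]
and $Z\to U^+$ is absent if $\gamma=\alpha$.
Every closed walk of odd length stays at $Z$.

Suppose that there is a crossed atom.
In Lemma \ref{lem:atom}, choose $p$ so close to $b$ that the bit $K$ is a proper subset of one region.
By Step 1, $K$ lies in the interior of $\omega(K)$ for an odd word $\omega$.
This gives a closed walk of odd length at that region, so $K\subsetneq Z$.
In particular $1/2$ is not idempotent, and $N$ is convex.

\emph{Step 3: a length that cannot grow.}
Let $\ell$ be the measure on the interior of $Z$ given by the increments of $\tau(1-x)-\tau(x)$.
It is invariant under $x\mapsto1-x$.
An interval with $\tau$-image $[\xi,\xi']\subseteq S$ has measure
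\[
(\xi'-\xi)+\big(N(\xi)-N(\xi')\big).
\]
By convexity, this does not increase when $[\xi,\xi']$ is translated to the right within $S$.
On $Z$, the map $x\mapsto x*r$ is constant if $r\le\alpha$ and is the identity if $r\ge\beta$.
Otherwise it is such a translation wherever its value is in the interior of $Z$.
Hence $\ell(\varphi_r(Y))\le\ell(Y)$ for every interval $Y\subseteq Z$.
No walk returns to $Z$ after leaving it, so $\ell(\omega(K))\le\ell(K)$.

Moreover, $\ell(K)$ is finite.
This is clear if $\tau(\gamma)<\infty$.
Otherwise $\gamma=\alpha$, so $\omega(K)\subseteq Z$ and $K$ lies in the interior of $Z$.
But $K\subsetneq Z$ lies in the interior of $\omega(K)$, which gives $\ell(\omega(K))>\ell(K)$.
This is a contradiction.
\end{proof}

\begin{thm}\label{thm:tnorm}
Let $*$ be a continuous t-norm.
Consider the problem of finding, for a given FAF with $n$ arguments, a fuzzy set $E$ with $\|E-W(E)\|_\infty\le\varepsilon$.
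\begin{itemize}
\item If $*$ is centrally convex, the problem is solvable in time $O(n^3)$ for every fixed $\varepsilon>0$.
\item Otherwise it is PPAD-complete for every sufficiently small fixed $\varepsilon>0$, even if every argument has membership degree $1$ and at most two attackers.
\end{itemize}
\end{thm}

\begin{proof}
In the first case, round the weights and run the refinement procedure with error $\varepsilon/2$, using only single and uniform moves.
Every stuck state has an atom, because exchanging the two bounds of every argument is uniform and self-defending by \eqref{eq:stuck}.
By Lemma \ref{lem:convex} this atom is uncrossed, so a uniform move is available.
There are $O(n)$ moves, and each is found in time $O(n^2)$.

In the second case, apply Proposition \ref{prop:hard} to the switch of Lemma \ref{lem:nonconvex}.
Its gadgets are paths of attacks, or two such paths with a common last argument.
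All their gates have $w=1$.
\end{proof}

\section{Illustrating Examples}\label{sec:examples}

We first apply Theorem \ref{thm:tnorm} to familiar t-norms.

\begin{exmp}
The G\"odel t-norm is centrally convex, since $1/2$ is idempotent.
If $\tau$ is convex, then $1-\tau^{-1}$ is concave and $N$ is convex.
If $\tau$ is strictly concave, then so is $N$.
For the Dombi family, $N(\xi)=1/\xi$.
This gives the following table.
\begin{center}\upshape
\begin{tabular}{llll}
\hline
t-norm & $\tau(x)$ & polynomial & PPAD-complete\\
\hline
product & $-\log x$ & yes & \\
\L ukasiewicz & $1-x$ & yes & \\
Yager & $(1-x)^\lambda$ & $\lambda\ge1$ & $0<\lambda<1$\\
Schweizer--Sklar & $(1-x^\lambda)/\lambda$, $\lambda\ne0$ & $\lambda\le1$ & $\lambda>1$\\
Dombi & $((1-x)/x)^\lambda$ & $\lambda>0$ & \\
\hline
\end{tabular}
\end{center}
The \L ukasiewicz t-norm lies exactly on the boundary in two of the families.
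\end{exmp}

The next example shows that no condition of nonexpansiveness can describe the tractable cases, even among FAFs.

\begin{exmp}\label{ex:metric}
Let $*$ have the idempotents $0$, $1/2$ and $1$, with generator $1/2-x$ on $[0,1/2]$ and generator $\sqrt{1-x}$ on $[1/2,1]$.
It is centrally convex, and hence tractable.
Near $x=1/16$, however,
\[
\varphi_1\varphi_{5/16}\varphi_{15/16}\varphi_1(x)=\big(\sqrt{x}+\tfrac14\big)^2-\tfrac{3}{16}.
\]
This word fixes $1/16$ and has derivative $2$ there, so its iterates are not equicontinuous.
Therefore no metric that induces the usual topology of $[0,1]$ makes all the maps $\varphi_r$ nonexpansive.
\end{exmp}

Finally, none of the three ingredients of a switch can be omitted.

\begin{exmp}\label{ex:three}
Let $\kappa_w(x)$ be $1/2+4(x-w)$ truncated to $[0,1]$.
Each of the following semantics also contains the constants.
\begin{itemize}
\item The gates $\kappa_w$ for $w\in[0,1]$, $1-x$ and $\min$ have a switch on $[1/4,3/4]$. Take $\nu=1-\kappa_{1/2}$, use $\kappa_{3/8}$ and $\kappa_{5/8}$ on the two halves, and let $m=\kappa_{1/2}\circ\min$.
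\item Without $1-x$, all gadgets are increasing, so there is no bit.
\item Without $\min$, the bit remains. But every gadget depends on at most one variable, so there is no switch.
\item With only $\kappa_{1/2}$, $1-x$ and $\min$, there is no bit. As in Step 1 of Lemma \ref{lem:convex}, driving is witnessed by compositions of $\kappa_{1/2}$ and $1-x$, and these fix $1/2$. One of the two parts of a bit lies on one side of $1/2$ and drives the bit, so the bit lies strictly on one side. A decreasing composition maps it to the other side.
\end{itemize}
The first semantics is PPAD-complete.
The other three are solvable in quadratic time, although each has a gate with a repelling fixed point.
\end{exmp}

\section{Discussion and Conclusion}\label{sec:discussion}

Our results touch three lines of earlier work.

The first is decomposition.
The SCC-recursive schema is due to Baroni et al.\ \cite{baroni}, and its fuzzy form is developed in \cite{wang}.
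From the latter we took the use of two bounds for each argument, and the idea that tighter bounds make some edges irrelevant.
Operators on pairs of bounds, including crossed pairs, are standard in approximation fixpoint theory \cite{denecker}.
Atoms resemble the initial sets of Xu and Cayrol \cite{xu}, from which Thimm \cite{thimm} builds extensions step by step.

The second is the evaluation of cyclic graphs under gradual semantics.
Mossakowski and Neuhaus \cite{mossakowski} and Amgoud and Doder \cite{amgoud} gave conditions under which iteration converges.
Potyka \cite{potyka} derived running times from the contraction principle, and Alfano et al.\ \cite{alfano} gave contraction conditions that involve only parents in the same SCC.
These conditions are sufficient for convergence.
Examples \ref{ex:metric} and \ref{ex:three} show that efficient evaluation extends well beyond contraction.

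The third is the complexity of generalized circuits \cite{chen}.
Rubinstein \cite{rubinstein} proved hardness for a constant error, and Kanellopoulos and Melissourgos \cite{kanellopoulos} determined the exact constant for the standard gates.
Filos-Ratsikas et al.\ \cite{filos} showed that truncated addition and $1-x$ already suffice for hardness.
Our lower bounds are direct reductions from the problem of Deligkas et al.\ \cite{deligkas}, and a switch is modelled on its gates.
These works treat particular sets of gates.
The new point here is the converse: for continuous monotone rules with constants, the absence of a switch guarantees an efficient algorithm.
Classifications of this kind are known for decision problems over finite domains, such as constraint satisfaction \cite{schaefer,bulatov,zhuk} and the existence of fixed points in Boolean networks \cite{kosub}.
The relation $\sim$ and the reduction to one essential variable are inspired by the methods of Hobby and McKenzie \cite{hobby} for finite algebras, although we use none of their results.

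To summarize, we have classified approximate evaluation for all finitely presented local semantics, and for fuzzy preferred semantics under all continuous t-norms.
Unless PPAD is solvable in polynomial time, the refinement procedure handles every such semantics that can be evaluated in polynomial time to each fixed accuracy.

Several questions remain.
Our time bounds hide constants that are exponential in a power of $1/\eta$, and we do not know whether a polynomial dependence is always possible.
An $\varepsilon$-solution nearly satisfies the equations but need not be near an exact solution, and we have not classified that stronger task, nor credulous and skeptical acceptance.
It is also open whether a dichotomy holds for rules that are not monotone in their parents.

\end{document}
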